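# THE PRICE OF GRAPH EXTENSION CONSISTENCY: EXACT BUDGETS FOR HEAT-KERNEL POSITIONAL ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attaching a new region to a graph changes the truncated spectral encoding of its old nodes, even when the connecting bridge is arbitrarily weak. The full heat kernel recovers as the bridge weakens, but its rank grows with the graph. We determine how much accuracy any encoder with $k$ coordinates must give up in order to recover. We compare its Gram matrix with the heat kernel at time $t$ on connected weighted graphs, where truncation to $r$ modes has entrywise error at most $e^{-t\lambda_{r+1}}$. To recover and match this bound up to a factor independent of $t$, exactly $r(r+1)/2$ coordinates are necessary and sufficient. Smaller budgets $k\ge r$ achieve error $O(e^{-\gamma t\lambda_{r+1}})$, and we find the best $\gamma$ for every such $k$. It is a step function whose values $1/2,\ (1+\sqrt5)/4,\dots$ are halves of the multinacci constants. The lower bounds cover arbitrary randomized encoders. The matching construction is deterministic given an ordering of the nodes, and some symmetry breaking is necessary when $r\ge2$. Finally, suppose that the encoder is consistent under disjoint unions and must also recover when the old graph is disconnected. The optimal root-mean-square entry error is then $(1+e^{-2t})/(2\sqrt k)+O(1/k)$, and no deterministic encoder has a smaller worst-case error than a constant one.

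## 1 INTRODUCTION

A positional encoding gives each node a short vector whose inner products describe the geometry of the graph. Spectral truncation is the standard construction. The $r$ lowest Laplacian modes, suitably weighted, give the best rank-$r$ approximation of the heat kernel and underlie diffusion maps (Coifman & Lafon, 2006). When a trained predictor is reused on a larger graph, a second property matters: growth that is irrelevant to a node should leave its encoding alone.

Anonymous (2027) formalizes this property as *Graph Extension Consistency* (GEC). That work shows that the projector onto the lowest $k$ positive modes violates GEC, because modes of an added region evict modes of the original graph. The discrepancy survives as the weight of a connecting bridge tends to zero. The same work shows that the full heat kernel is consistent. The negative result concerns one selection rule, and the positive one has unbounded rank. Can a better rule be compact, accurate, and consistent at once?

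We answer this question over all encoders. The obstruction is that a consistent encoder cannot reclaim coordinates. A mode that mattered before an extension must stay afterwards, even if it is no longer among the lowest $r$. Later modes must either use other coordinates or overlap with it, and an overlap creates false similarity between old and new nodes. We construct a sequence of extensions that forces the encoder to keep $r+(r-1)+\dots+1$ nearly orthogonal directions.

Our main result shows that this sequence is the worst case and gives the full trade-off (Theorem 1). On connected graphs, a consistent encoder matches the error bound of $r$-mode truncation, up to a factor independent of the diffusion time, if and only if its budget is at least $r(r+1)/2$. For example, sixteen consistent coordinates can match five truncated modes and cannot match six. Below the threshold, a budget of $r$ achieves the square root of the truncation bound. A budget of $2r-1$ achieves its power $0.809\ldots$, which is half the golden ratio. Each further step gives half of the next multinacci constant, and all these exponents are optimal.

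Two further results mark the boundaries of this positive answer. A deterministic encoder whose Gram matrix is permutation-equivariant cannot recover and have smaller worst-case error than a constant encoder, whatever its budget (Proposition 2). If GEC is also imposed when the old graph is disconnected, exponential accuracy is impossible. Normalized Gaussian features are then optimal, including the leading constant (Theorem 3). All results concern encodings, and we make no claims about trained predictors.

## 2 CONSISTENCY AND ACCURACY AT A FIXED BUDGET

### 2.1 Graphs and encoders

Graphs are finite and undirected, with nonnegative weights, no self-loops, and positive degrees. Nodes are labeled by positive integers. For a graph $G$ on $n$ nodes, let $L_G$ be the symmetric normalized Laplacian, with eigenvalues $0=\lambda_1(G)\le\dots\le\lambda_n(G)\le2$. We set $\lambda_j=2$ for $j>n$ and use the same notation for direct sums of Laplacians. For $t>0$, write

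$$T_t(G)=e^{-tL_G},\qquad h_t=\tfrac12\left(1+e^{-2t}\right). \tag{1}$$

Every entry of $T_t(G)$ lies in $[0,h_t]$ (Appendix A.1).

An *encoder of budget $k$* assigns to each graph a matrix $Z(G)\in\mathbb R^{V\times k}$. It may depend on $t$ and on the node labels. It may also be random, with all outputs defined on one probability space. We assume neither continuity nor any spectral form. Encodings are compared through $K(G)=Z(G)Z(G)^\top$, and $K|_G$ denotes restriction to the nodes of $G$.

### 2.2 Extension requirements

We use the two requirements of Anonymous (2027). Let $G$ and $H$ be node-disjoint, and let $J_\varepsilon$ join a fixed node of each by an edge of weight $\varepsilon>0$. *Disjoint Extension Consistency* (DEC) and *Weak-Bridge Extension Stability* (WBES) require, respectively,

$$K(G\sqcup H)|_G=K(G)\ \text{ almost surely},\qquad K(J_\varepsilon)|_G\xrightarrow[\varepsilon\to0^+]{}K(G)\ \text{ in probability}. \tag{2}$$

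That work defines WBES for general pairs and analyzes it for connected ones. The distinction turns out to matter. We say that an encoder satisfies **GEC** if it satisfies DEC for all pairs and WBES for connected $G,H$. It satisfies **unrestricted GEC** if both hold for all pairs.

### 2.3 The accuracy exponent

Let $\|\cdot\|_{\max}$ denote the largest absolute entry. A family of encoders indexed by $t\ge1$ has *exponent $\gamma$ at rank $r$* if there are constants $C_n$ such that

$$\mathbb E\,\|K_t(G)-T_t(G)\|_{\max}\le C_n\,e^{-\gamma t\lambda_{r+1}(G)} \tag{3}$$

for all $t\ge1$ and all connected graphs $G$ on $n$ nodes. Since $C_n$ is arbitrary, any other matrix norm gives the same exponent. Truncating the heat kernel to its $r$ lowest modes, including the zero mode, has budget $r$, exponent $1$, and $C_n=1$.

## 3 THE BUDGET REQUIRED FOR RECOVERY

### 3.1 An exact trade-off

For $1\le p\le r$, define

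$$b_p=r+(r-1)+\dots+(r-p+1). \tag{4}$$

Let $\varphi_p\in[1,2)$ be the $p$-th multinacci constant, the unique positive root of $y^p=y^{p-1}+\dots+y+1$. Thus $\varphi_1=1$ and $\varphi_2=(1+\sqrt5)/2$.

**Theorem 1 (Exact price of recovery)** *Let $k\ge r\ge1$. The largest exponent at rank $r$ among budget-$k$ encoders satisfying GEC is*

$$\gamma^*(k,r)=\begin{cases}\varphi_p/2,& b_p\le k<b_{p+1},\quad 1\le p<r,\\[2pt] 1,& k\ge r(r+1)/2.\end{cases} \tag{5}$$

*No randomized encoder has a larger exponent, even if only WBES for connected pairs is required. The exponent is attained with $C_n=2$ by an encoder that is deterministic given an ordering of the nodes. For connected $G,H$, this encoder satisfies $K(J_\varepsilon)|_G=K(G)$ exactly for all sufficiently small $\varepsilon$.*

For $r=5$, the theorem gives the following values.

| Budget $k$ | 5–8 | 9–11 | 12–13 | 14 | $\ge15$ |
|---|---|---|---|---|---|
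| $\gamma^*(k,5)$ | 0.500 | 0.809 | 0.920 | 0.964 | 1 |

### 3.2 Old modes cannot be evicted

A six-node example shows the obstruction for $k=r=2$. Let $G$ be a four-cycle with alternating weights $3/4$ and $1/4$. Its spectrum is $0,\frac12,\frac32,2$. An accurate encoder must spend both coordinates on the modes at $0$ and $\frac12$. Now attach a single edge by a very weak bridge. The new graph has $\lambda_3\approx\frac12$, so truncation has error about $e^{-t/2}$. A recovering encoder must keep both old modes, and the zero mode of the added edge has to overlap with one of them. The cheaper overlap costs order $e^{-t/4}$, which gives exponent $1/2$.

**Proof sketch of the lower bound.** We attach $p+1$ graphs in turn. The $i$-th has a zero mode and $r-i$ modes at a frequency $x_i$, with $x_1>x_2>\cdots$. After it is attached, $\lambda_{r+1}\approx x_{i-1}$ for $i\ge2$. Its modes must be nearly orthogonal to all earlier ones whenever $(x_1+x_i)/2<\gamma x_{i-1}$. The borderline case is the recursion

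$$\theta_0=1,\qquad \theta_q=y\,\theta_{q-1}-1, \tag{6}$$

with $y=2\gamma$ and $\theta_q=x_{q+1}/x_1$. This recursion stays positive for $p$ steps exactly when $y>\varphi_p$. The encoder then needs $b_{p+1}$ directions. Appendix A.2 gives the proof.

The argument uses recovery only on the old side of each bridge. It therefore also applies to schemes that remember the history of the graph and cache old encodings. Caching is one of the controls in Anonymous (2027), and Theorem 1 bounds the accuracy it can retain on the enlarged graph.

### 3.3 An encoder that shares columns

The matching encoder keeps old modes and lets modes with disjoint supports share a coordinate when their overlap is harmless. It has a parameter $y\in[1,2]$.

A *mode* is an eigenpair $(\mu,\psi)$ of the Laplacian of a subgraph, with the unit vector $\psi$ extended by zero. A *column* is a set of modes and represents the vector $\sum e^{-t\mu/2}\psi$. Its *level* is the smallest eigenvalue that it contains. A connected graph $G$ on $n$ nodes is encoded recursively.

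1. **Split.** Let $w$ be the largest number such that the edges of weight at least $w$ connect $G$. Consider the components formed by edges of weight greater than $w$. Suppose there are exactly two, each with at least two nodes, and let $A,B$ be the subgraphs of $G$ induced on them. We *split* $G$ into $A,B$ if
$$t\,\|L_G-L_A\oplus L_B\|_2\le n^{-2}e^{-t\lambda_{r+1}(G)}. \tag{7}$$
In every other case, $G$ is an *atom*.

2. **Truncate.** For an atom, return its lowest $\min(r,n)$ orthonormal modes, one per column.

3. **Merge.** For a split graph, encode $A$ and $B$. Let $\widehat L_G$ be the direct sum of the Laplacians of all atoms below $G$, and put $\Lambda(G)=\lambda_{r+1}(\widehat L_G)$. Call a column of $A$ and a column of $B$ *compatible* if their levels sum to at least $y\Lambda(G)$. Scan all columns in nondecreasing order of level. Pair each with the first earlier compatible column that is still unpaired. If there is none, it *opens* a new column. Return the unions of the pairs together with the unpaired columns.

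The output is padded with zero columns to width $k$. On a disconnected graph, we encode each component separately and stack the rows. Eigenbases and ties are resolved as fixed functions of the weight matrix of the current subgraph, with its nodes listed in order. Ordering the nodes by independent uniform priorities makes the encoder permutation-equivariant in distribution, and all guarantees hold for every draw.

**Proof sketch of the upper bound.** A sufficiently weak bridge is split first, and merging does not change the Gram matrix on either side. Compatibility bounds each false similarity by $e^{-yt\Lambda/2}$. The main task is to bound the number of columns over all recursion trees. For $y=\varphi_p$ and $q<p$, we show that every window of levels $[\theta_qx,x]$ with $x>0$ contains at most $b_q-q$ columns. This invariant survives merging and limits the total to $b_p$. For $y=2$, counting atoms gives the bound $b_r$. Appendices A.3 and A.4 give the proof.

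## 4 BOUNDARIES OF ACCURATE RECOVERY

### 4.1 Symmetry must be broken

Spectral projectors onto complete eigenspaces give Gram matrices that commute with relabeling, even though their coordinates do not. A bounded-rank encoder that recovers cannot have this property and be accurate. For comparison, the constant encoder $K_{uv}=h_t/2$ has error at most $h_t/2$ on every graph.

**Proposition 2 (Equivariant encoders)** *Fix $t>0$. Suppose a deterministic encoder of finite budget satisfies WBES for connected pairs, and that $K$ commutes with node relabeling. Then the supremum of $\|K(G)-T_t(G)\|_{\max}$ over weighted five-node paths is at least $h_t/2$. Moreover, no family of such encoders has a positive exponent at any rank $r\ge2$.*

Appendix A.5 provides the proof.

### 4.2 Disconnected old graphs force the Monte Carlo rate

Under unrestricted GEC, exponential accuracy fails even on connected graphs. Define

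$$\mathcal R_t(Z)=\sup_{G\text{ connected}}\ \max_{u,v}\ \Big(\mathbb E\big[(K(G)_{uv}-T_t(G)_{uv})^2\big]\Big)^{1/2}. \tag{8}$$

**Theorem 3 (Unrestricted consistency)** *Fix $t>0$ and $k\ge1$. Among budget-$k$ encoders satisfying unrestricted GEC,*

$$\frac{h_t}{1+\sqrt k}\ \le\ \inf_Z\mathcal R_t(Z)\ \le\ \frac{h_t}{\sqrt k}+\frac{C}{k}, \tag{9}$$

*where $C$ is an absolute constant. Among deterministic such encoders, the minimum is exactly $h_t/2$. Both lower bounds use accuracy only on single edges and weighted four-node paths.*

**Proof sketch.** Take a large disjoint union of edges. Because the budget is bounded, most of their vectors are linear combinations of the others. When two such edges are bridged, the untouched components pin their vectors in place. Accuracy on the resulting path forces those vectors to be nearly orthogonal, which contradicts the Welch bound. Normalized Gaussian features give the upper bound. Appendix A.6 gives the proof.

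Truncation is exact on these small graphs once $k\ge4$, so the error is caused entirely by consistency. The same lower bounds follow from DEC alone if accuracy is required on a disjoint union of two edges. This is why Theorem 1 measures accuracy on connected graphs.

## 5 RELATED WORK

**Extension consistency and positional encodings.** The closest work is Anonymous (2027), from which we take DEC, WBES, and the mechanism of budget competition. It computes the discrepancy of one truncation rule and proves consistency of the full heat kernel and of random-walk return features. We optimize over all encoders of a given budget, and we know of no earlier budget–accuracy bounds under these requirements. Pflueger et al. (2024) study disjoint-union invariance of node classifiers, and Flora et al. (2026) study the expressivity of truncated encodings. Equivariant node features must agree on automorphic nodes (Srinivasan & Ribeiro, 2020), which Geisler et al. (2024) illustrate on a five-node path. Proposition 2 assumes equivariance only of the Gram matrix and obtains the agreement from recovery.

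**Online and mergeable approximation.** Online PCA commits irrevocably to low-dimensional representations and uses extra dimensions to compete with the offline optimum (Boutsidis et al., 2015; Karnin & Liberty, 2015). Woodruff & Zhou (2026) instead bound the total change of a low-rank solution. Presenting blocks at increasing scales is a known lower-bound method, used for online row sampling by Cohen et al. (2016). Here the encoder has no memory and must preserve both sides of a weak bridge, which resembles the setting of mergeable summaries (Agarwal et al., 2012). Our merge step combines first-fit packing with the grouping of disjointly supported columns (Curtis et al., 1974).

**Random features.** Filtered random node signals are an established way to build positional encodings and approximate graph kernels (Kanatsoulis et al., 2025; de Bassompierre et al., 2026). Using known norms to improve random projections goes back at least to Li et al. (2006). The upper bound in Theorem 3 applies these ideas. The new part is the matching lower bound from consistency, whose last step is the inequality of Welch (1974).

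## 6 CONCLUSION

On connected graphs, recovery under weak bridges raises the budget needed to match $r$-mode heat-kernel truncation from $r$ to exactly $r(r+1)/2$. The optimal exponents at intermediate budgets are halves of multinacci constants. Deterministic equivariance and unrestricted consistency each rule out this exponential accuracy.

The exponents describe large diffusion times. Our matching encoder is discontinuous where its splitting or pairing decisions change, and the bridge weight at which it recovers depends on the graphs and on $t$. The lower bounds apply to continuous encoders as well. We do not know whether the same budgets suffice for an encoder whose distribution varies continuously with the weights.

## A PROOFS

### A.1 Elementary facts

For positive semidefinite $L,L'$ of the same size, Weyl's inequality and Duhamel's formula give

$$|\lambda_j(L)-\lambda_j(L')|\le\|L-L'\|_2,\qquad \|e^{-tL}-e^{-tL'}\|_2\le t\|L-L'\|_2. \tag{10}$$

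Because degrees are positive, $L_{J_\varepsilon}\to L_G\oplus L_H$ as $\varepsilon\to0^+$. Adding a direct summand cannot increase $\lambda_{r+1}$.

The matrix $T_t(G)=e^{-t}e^{t(I-L_G)}$ has nonnegative entries. On $[0,2]$, convexity gives $e^{-t\lambda}\le1-\lambda(1-e^{-2t})/2$. Since $(L_G)_{uu}=1$, it follows that $T_t(G)_{uu}\le h_t$. Positive semidefiniteness extends this bound to all entries. For a single edge, both diagonal entries equal $h_t$.

The recursion (6) has solution $\theta_q=y^q-y^{q-1}-\dots-1$. The ratio $\theta_p/y^p$ is strictly increasing in $y>0$. Hence $\theta_p=0$ at $y=\varphi_p$, and $\theta_p>0$ for $y>\varphi_p$. For $1\le y<2$, the sequence is strictly decreasing in $q$, because $\theta_q-\theta_{q-1}=y^{q-1}(y-2)$.

### A.2 Proof of the lower bound in Theorem 1

**No exponent exceeds one.** On the complete graph with $k+1$ nodes, all positive eigenvalues are equal. Therefore $T_t\succeq e^{-t\lambda_{r+1}}I$. A matrix of rank at most $k$ has a kernel, so it differs from $T_t$ by at least $e^{-t\lambda_{r+1}}$ in operator norm. Letting $t\to\infty$ excludes $\gamma>1$.

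Now let $1\le p<r$. Suppose that a budget-$k$ family satisfies WBES for connected pairs and has exponent $\gamma>\varphi_p/2$. We may assume $\gamma\le1$, and we show that $k\ge b_{p+1}$.

**The component graphs.** Fix $y\in(\varphi_p,2\gamma)$. Put $x_0=3/2$ and $x_i=\theta_{i-1}/2$ for $1\le i\le p+1$. Then

$$\tfrac12=x_1>\dots>x_{p+1}>0,\qquad x_1+x_i\le y\,x_{i-1}\quad(1\le i\le p+1). \tag{11}$$

Let $m_i=r-i+1\ge1$. Let $G_i$ be the bipartite graph on $m_i+m_i$ nodes with biadjacency matrix

$$(1-x_i)I+\frac{x_i}{m_i}\mathbf 1\mathbf 1^\top.$$

It is connected, and all its degrees equal one. Its Laplacian has simple eigenvalues $0$ and $2$, and eigenvalues $x_i$ and $2-x_i$, each of multiplicity $r-i$. Call its first $m_i$ orthonormal modes *low*. There are $b_{p+1}$ low modes in total, and $2b_{p+1}\le r(r+1)$ nodes.

Write $L^{(i)}=L_{G_1}\oplus\dots\oplus L_{G_i}$. Then

$$\lambda_{r+1}(L^{(i)})=x_{i-1}. \tag{12}$$

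For $i=1$, this eigenvalue is $2-x_1=x_0$. For $i\ge2$, the first $r$ eigenvalues are $i$ zeros and $r-i$ copies of $x_i$. The next is $x_{i-1}$, which has multiplicity $r-i+1\ge1$.

**Choosing the bridges.** Fix $t\ge1$ and put $\tau=e^{-2t}/(rt)$. Let $S_1=G_1$. Obtain $S_i$ by joining $S_{i-1}$ to $G_i$ with one bridge. By WBES, we can choose its weight so small that

$$\|L_{S_i}-L_{S_{i-1}}\oplus L_{G_i}\|_2\le\tau,\qquad \Pr\Big[\big\|K_t(S_i)|_{S_{i-1}}-K_t(S_{i-1})\big\|_{\max}>\tau\Big]\le\frac1{4r}.$$

Thus $\|L_{S_i}-L^{(i)}\|_2\le e^{-2t}/t$. Equations (10) and (12) give

$$\lambda_{r+1}(S_i)\ge x_{i-1}-1/t,\qquad \|T_t(S_i)-e^{-tL^{(i)}}\|_2\le e^{-2t}.$$

Let $C=\max_{n\le r(r+1)}C_n$. By (3) and Markov's inequality, the bound

$$\|K_t(S_i)-T_t(S_i)\|_{\max}\le4erC\,e^{-\gamma tx_{i-1}}$$

fails with probability at most $1/(4r)$. We have specified $2p+1<4r$ bad events, so some outcome avoids them all. Fix this outcome and put $K=K_t(S_{p+1})$.

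The recovery bounds give $\|K|_{S_i}-K_t(S_i)\|_{\max}\le r\tau\le e^{-2t}$. Also $e^{-2t}\le e^{-\gamma tx_{i-1}}$. Therefore

$$\big\|K|_{S_i}-e^{-tL^{(i)}}\big\|_{\max}\le C'e^{-\gamma tx_{i-1}}\quad(1\le i\le p+1),\qquad C'=4erC+2. \tag{13}$$

**A rank witness.** For each low mode $a=(\mu_a,\psi_a)$, put $f_a=e^{t\mu_a/2}\psi_a$. Let $a$ belong to $G_l$ and $b$ to $G_i$, where $l\le i$. Both vectors are supported on $S_i$, and $f_a^\top e^{-tL^{(i)}}f_b=\delta_{ab}$. We also have $\|\psi_a\|_1\|\psi_b\|_1\le r(r+1)$ and $\mu_a+\mu_b\le x_1+x_i$. Equations (11) and (13) give

$$|f_a^\top Kf_b-\delta_{ab}|\le r(r+1)\,C'\,e^{-t(\gamma-y/2)x_{i-1}}.$$

The right side tends to zero as $t\to\infty$. For large $t$, the $b_{p+1}\times b_{p+1}$ matrix $(f_a^\top Kf_b)$ is therefore invertible. Hence $k\ge\operatorname{rank}K\ge b_{p+1}$. ∎

### A.3 Consistency and accuracy of the construction

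Fix $y\in[1,2]$ and put $\gamma=y/2$. This subsection does not use any bound on the number of columns.

**Consistency.** DEC holds because components are encoded separately. Let $G,H$ be connected, and let $\varepsilon$ be smaller than all their positive edge weights. In $J_\varepsilon$, Step 1 finds $w=\varepsilon$ and the two sides $G,H$. The left side of (7) tends to zero, while the right side is at least $n^{-2}e^{-2t}$. Thus $J_\varepsilon$ is split into $G,H$ for all sufficiently small $\varepsilon$.

Merging places the columns of $G$ in distinct output columns and adds only vectors supported on $H$. The rows on $G$ therefore equal those of $Z(G)$, up to a permutation of columns and zero padding. Hence $K(J_\varepsilon)|_G=K(G)$.

**Accumulated splitting error.** Let $s_n=\exp\big(\sum_{j=4}^nj^{-2}\big)-1$. Since $\sum_{j\ge4}j^{-2}<0.284$, we have $s_n<1/3$. Writing $\lambda=\lambda_{r+1}(G)$, we claim that

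$$t\|L_G-\widehat L_G\|_2\le s_ne^{-t\lambda}. \tag{14}$$

For an atom, $\widehat L_G=L_G$. For a split graph, $n\ge4$. By (7) and (10), both $t\lambda_{r+1}(A)$ and $t\lambda_{r+1}(B)$ are at least $t\lambda-n^{-2}$. The norm of a direct sum is the maximum of the two norms, so induction gives

$$t\|L_G-\widehat L_G\|_2\le\big(n^{-2}+s_{n-1}e^{1/n^2}\big)e^{-t\lambda}\le s_ne^{-t\lambda}.$$

This proves (14). In particular, $t\Lambda(G)\ge t\lambda-1/3$.

**Error from shared columns.** Each column contains at most one mode of each atom, and each mode lies in at most one column. If $u,v$ belong to the same atom $P$, then $K(G)_{uv}$ is the entry of the $r$-mode truncation on $P$. It differs from $(e^{-t\widehat L_G})_{uv}$ by at most $e^{-t\lambda_{r+1}(P)}\le e^{-t\Lambda(G)}$.

If $u,v$ belong to different atoms $P,Q$, then $(e^{-t\widehat L_G})_{uv}=0$ and

$$K(G)_{uv}=\sum_{(a,b)}e^{-t(\mu_a+\mu_b)/2}\psi_a(u)\psi_b(v).$$

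The sum runs over pairs of modes of $P$ and $Q$ that share a column. These modes were brought together at the subgraph $G'$ whose split separates $P$ from $Q$. Hence $\mu_a+\mu_b\ge y\Lambda(G')\ge y\Lambda(G)$. No mode occurs in two pairs, and $\sum_a\psi_a(u)^2\le1$ and $\sum_b\psi_b(v)^2\le1$. Cauchy–Schwarz gives $|K(G)_{uv}|\le e^{-\gamma t\Lambda(G)}$.

Combining both cases with (10) and (14),

$$\|K(G)-T_t(G)\|_{\max}\le\tfrac13e^{-t\lambda}+e^{1/3}e^{-\gamma t\lambda}\le2e^{-\gamma t\lambda}. \tag{15}$$

### A.4 Counting the columns

Let $N(G)$ be the number of columns and $m$ the number of atoms below a connected graph $G$. Write $\Lambda=\Lambda(G)$. Each atom has exactly one zero eigenvalue, so $\Lambda>0$ if and only if $m\le r$. Distinct columns take their levels from distinct modes of $\widehat L_G$. The level of a merged column is the level of its opener.

Put $M_q=b_q-q=\sum_{i=1}^q(r-i)$, which is nondecreasing for $1\le q\le r$.

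**Lemma 4 (Counting atoms)** *For every $y\in[1,2]$, we have $N(G)\le b_{\min(m,r)}$. If $m\le r$, at most $M_m$ columns have positive level.*

*Proof.* An atom has at most $r=b_1$ columns. Consider a split. Two compatible columns cannot both remain unpaired, because the later one would have found a partner. Since $y\le2$, columns from opposite sides with levels at least $\Lambda$ are compatible. After exchanging $A$ and $B$ if necessary, every column of $B$ with level at least $\Lambda$ is therefore paired. Thus

$$N(G)\le N(A)+\#\{\text{columns of }B\text{ with level}<\Lambda\}.$$

If $m>r$, then $\Lambda=0$, and induction gives $N(G)\le N(A)\le b_r$.

Suppose $m\le r$, and let $m_A<m$ be the number of atoms in $A$. At most $r$ eigenvalues of $\widehat L_G$ lie below $\Lambda$, and they include the $m_A$ zeros from $A$. Hence

$$N(G)\le b_{m_A}+r-m_A=b_{m_A+1}\le b_m.$$

In this case $\Lambda$ is positive at every merge, so two columns of level zero are never paired. Exactly $m$ columns have level zero, which proves the second claim. ∎

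**Lemma 5 (Charging to one side)** *In a merge, let $c$ be an opener from $A$ with level $x$. Suppose $0\le s\le x$ and $s+x\ge y\Lambda$. Then the number of output columns of level at least $s$ opened no later than $c$ is at most the number of columns of $A$ with level in $[s,x]$.*

*Proof.* The opener of each such output column has level in $[s,x]$. If it comes from $A$, charge the output column to it. If it comes from $B$, it is compatible with $c$. Since $c$ found no partner, this opener was already paired with a column of $A$ scanned between it and $c$. That column has level in $[s,x]$, and we charge to it instead. Each output column is charged to one of its own members, so the charging is injective. ∎

For the rest of this subsection, let $y=\varphi_p$ with $1\le p<r$. Then $1=\theta_0>\dots>\theta_p=0$.

**Lemma 6 (Window invariant)** *For $1\le q<p$ and $x>0$, at most $M_q$ columns have level in $[\theta_qx,x]$.*

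*Proof.* We use induction on the recursion tree and, for a fixed graph, on $q$. An atom has at most $r-1=M_1\le M_q$ columns of positive level.

Suppose a split graph has more than $M_q$ columns in the window. Let $c$ be the last opener among them, and assume that it comes from $A$. Replace $x$ by the level of $c$. All these columns remain in the new window $[\theta_qx,x]$ and are opened no later than $c$.

Lemma 4 implies $m>q$. We claim that at least $r-q+1$ columns have a positive level at most $\theta_{q-1}x$. For $q=1$, this holds because $M_1+1=r$. For $q\ge2$, at most $M_{q-1}$ columns lie in $[\theta_{q-1}x,x]$, which leaves at least $M_q+1-M_{q-1}=r-q+1$.

Together with the $m$ zero modes, these columns give at least $r+1$ eigenvalues of $\widehat L_G$ that are at most $\theta_{q-1}x$. Therefore

$$y\Lambda\le y\theta_{q-1}x=\theta_qx+x.$$

Lemma 5 with $s=\theta_qx$ shows that $A$ has more than $M_q$ columns in $[\theta_qx,x]$. This contradicts the induction hypothesis. ∎

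**Lemma 7 (Total budget)** *For $y=\varphi_p$, we have $N(G)\le b_p$.*

*Proof.* The claim holds for atoms. Suppose that it holds for both sides of a split and that $N(G)>b_p$. Let $c$ be the last opener, with level $x$, and assume that it comes from $A$.

We claim that at least $r+1$ columns have level at most $\theta_{p-1}x$. If $p=1$ or $x=0$, all columns do. Otherwise, Lemma 6 with $q=p-1$ shows that their number is at least

$$b_p+1-M_{p-1}=r+1.$$

Hence $y\Lambda\le y\theta_{p-1}x=\theta_px+x=x$. Lemma 5 with $s=0$ now gives $N(G)\le N(A)\le b_p$, a contradiction. ∎

If $b_p\le k<b_{p+1}$, take $y=\varphi_p$ and apply Lemma 7. If $k\ge b_r=r(r+1)/2$, take $y=2$ and apply Lemma 4. In both cases the encoder fits the budget, and Appendix A.3 gives GEC and exponent $y/2$. This completes the proof of Theorem 1. ∎

### A.5 Proof of Proposition 2

Let $G$ be the path on nodes $1,\dots,5$ with weights $1,\delta,\delta,1$. Since the budget is finite, some connected graph $H$ maximizes $\operatorname{rank}K(H)$. By equivariance, we may take it to be disjoint from $G$. Join node $3$ to $H$ by a bridge of weight $\varepsilon$.

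WBES gives $K(J_\varepsilon)|_H\to K(H)$, and rank is lower semicontinuous. For small $\varepsilon$, maximality therefore implies that the rows of $Z(J_\varepsilon)$ indexed by $H$ span all its rows.

The reflection of the path extends to an automorphism of $J_\varepsilon$ that fixes $H$ pointwise. Thus rows $1$ and $5$ have the same inner product with every row of $H$, and so they are equal. Applying WBES to $G$ yields $K(G)_{11}=K(G)_{15}$.

Put $\sigma=(1+\delta)^{-1/2}$. In the basis $(e_1-e_5)/\sqrt2,\ (e_2-e_4)/\sqrt2$ of the antisymmetric vectors, $L_G$ acts as $\left(\begin{smallmatrix}1&-\sigma\\-\sigma&1\end{smallmatrix}\right)$. Hence

$$T_t(G)_{11}-T_t(G)_{15}=e^{-t}\cosh(t\sigma)\xrightarrow[\delta\to0^+]{}h_t.$$

At least one of the two entries has error at least half this difference, which proves the first claim.

The path is connected and bipartite, so its spectrum contains $0$ and $2$. It also contains $1\pm\sigma$, and its trace is $5$. The remaining eigenvalue is therefore $1$, and $\lambda_{r+1}(G)\ge1$ for $r\ge2$. Since $h_t/2\ge1/4$, bound (3) fails for every $\gamma>0$ when $t$ is large. ∎

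### A.6 Proof of Theorem 3

Write $h=h_t$, and suppose that $\rho=\mathcal R_t(Z)$ is finite. Below, $\|\cdot\|_{L^p}$ denotes the norm of a random variable.

**Untouched components fix the cross terms.** Let $U$ be a disjoint union of unit edges $E_1,\dots,E_m$, with $m\ge3$. Choose an endpoint $v_i$ of each, and let $z_i\in\mathbb R^k$ be its row in $Z(U)$. DEC and accuracy on a single edge give

$$\big\|\,|z_i|^2-h\,\big\|_{L^2}\le\rho. \tag{16}$$

Let $\mathcal I$ be the random set of indices $i$ such that $z_i\in\operatorname{span}(z_1,\dots,z_{i-1})$. Its complement has at most $k$ elements. We claim that

$$\mathbb E\big[\mathbf 1_{\{i\in\mathcal I\}}\langle z_i,z_j\rangle^2\big]\le\rho^2\qquad(i<j). \tag{17}$$

Add the edge $v_iv_j$ with weight $\varepsilon$ to $U$, and denote the new rows by $z_l^\varepsilon$. Apply WBES once with old graph $U-E_j$ and once with old graph $U-E_i$. Together with DEC, this gives

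$$\langle z_l^\varepsilon,z_{l'}^\varepsilon\rangle\to\langle z_l,z_{l'}\rangle\qquad\text{whenever }\{l,l'\}\ne\{i,j\}.$$

Pass to a sequence $\varepsilon\to0$ along which these limits hold almost surely. If $i\in\mathcal I$, write $z_i=\sum_{l<i}c_lz_l$. Expanding the square shows that $|z_i^\varepsilon-\sum_{l<i}c_lz_l^\varepsilon|^2\to0$. Since $|z_j^\varepsilon|$ stays bounded, it follows that

$$\langle z_i^\varepsilon,z_j^\varepsilon\rangle\to\sum_{l<i}c_l\langle z_l,z_j\rangle=\langle z_i,z_j\rangle.$$

By DEC, the left side equals the corresponding entry of $K$ on the four-node path formed by $E_i$, $E_j$, and the bridge. The heat-kernel entry between $v_i$ and $v_j$ on that path tends to zero. Accuracy and Fatou's lemma now give (17).

If accuracy is instead assumed on unions of two disjoint edges, then (16) and (17) follow directly from DEC. This proves the remark in Section 4.2 once the next two steps are applied.

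**Randomized lower bound.** The Gram matrix of $(z_i)_{i\in\mathcal I}$ has rank at most $k$. Cauchy–Schwarz applied to its eigenvalues gives

$$\Big(\sum_{i\in\mathcal I}|z_i|^2\Big)^2\le k\sum_{i,j\in\mathcal I}\langle z_i,z_j\rangle^2.$$

By (16) and (17), the right side has expectation at most $k\big(m(h+\rho)^2+m^2\rho^2\big)$. Cauchy–Schwarz and (16) also give $\mathbb E\sum_{i\notin\mathcal I}|z_i|^2\le\sqrt{km}\,(h+\rho)$. Therefore

$$m(h-\rho)-\sqrt{km}\,(h+\rho)\le\sqrt{k\big(m(h+\rho)^2+m^2\rho^2\big)}.$$

Dividing by $m$ and letting $m\to\infty$ gives $h-\rho\le\sqrt k\,\rho$.

**Deterministic encoders.** For distinct $i,j\in\mathcal I$, equations (16) and (17) give $|z_i|^2\le h+\rho$ and $|z_i-z_j|^2\ge2(h-2\rho)$. If $\rho<h/2$, a fixed ball in $\mathbb R^k$ would contain $m-k$ uniformly separated points for every $m$. This is impossible. The constant encoder satisfies unrestricted GEC and attains $h/2$.

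**Randomized upper bound.** Assign independent vectors $g_w\sim N(0,I_k)$ to the node labels. With $T=T_t(G)$, define

$$X_u=\sum_w\big(e^{-tL_G/2}\big)_{uw}\,g_w,\qquad z_u=\sqrt{T_{uu}}\,\frac{X_u}{|X_u|}.$$

Almost surely $X_u\ne0$. The direct-sum property of the exponential gives DEC, and its continuity gives WBES for all pairs.

Fix $u,v$, and put $c=T_{uv}/\sqrt{T_{uu}T_{vv}}$. The vectors $X=X_u/\sqrt{T_{uu}}$ and $Y=X_v/\sqrt{T_{vv}}$ have independent coordinate pairs, each standard bivariate normal with correlation $c$. Let $\hat c$ be the cosine of their angle. Then $|K_{uv}-T_{uv}|\le h|\hat c-c|$.

Set

$$\alpha=\frac{|X|}{\sqrt k},\qquad \beta=\frac{|Y|}{\sqrt k},\qquad S=\frac{\langle X,Y\rangle}{k}=\alpha\beta\hat c,\qquad W=S-\frac c2(\alpha^2+\beta^2).$$

The variable $W$ is an average of $k$ independent copies of $(1-c^2)(\xi^2-\xi'^2)/2$, where $\xi,\xi'$ are independent standard normals. Hence $\|W\|_{L^2}\le k^{-1/2}$.

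Fourth-moment bounds for independent sums show that $\alpha-1$, $\beta-1$, $1-\alpha\beta$, and $S-c$ are $O(k^{-1/2})$ in $L^4$, uniformly in $c$. The same holds for $\hat c-c=(S-c)+\hat c(1-\alpha\beta)$. Finally,

$$\hat c-c=W+\frac c2(\alpha-\beta)^2+(1-\alpha\beta)(\hat c-c).$$

By Hölder's inequality, the last two terms are $O(1/k)$ in $L^2$. Since $h\le1$, we obtain $\mathcal R_t(Z)\le h/\sqrt k+C/k$ with an absolute constant $C$. ∎
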